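# A Theory of Boosting for Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner whose classifiers beat random guessing on every distribution can be boosted to any accuracy. We show that the corresponding statement for ranking is false, and determine what replaces it. Misordering at most an $\alpha$ fraction of pairs, on every distribution of items, is a boostable guarantee if and only if $\alpha<\pi/8$. In contrast, any positive Spearman correlation is boostable. Both facts follow from a necessary and sufficient criterion that covers every continuous measure of agreement between ranks. We also give an efficient booster that turns pairwise error $\pi/8-\gamma$ into error $\varepsilon$ in $\tilde O(\gamma^{-3/2}/\varepsilon)$ rounds. For boosting by reweighting, this is optimal up to a logarithmic factor.

**Keywords:** ranking, boosting, weak learning condition, Kendall's tau, copulas

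## 1. Introduction

Boosting builds an accurate predictor by running an inaccurate learning algorithm on many reweightings of the data. In binary classification, any fixed advantage over a coin flip is enough (Schapire, 1990), and the optimal number of rounds is known (Freund, 1995). Mukherjee and Schapire (2013) identified the right requirements on the weak learner for multiclass problems. They closed by asking whether minimal requirements can also be found for ranking.

We study this question for ordinary ranking algorithms, which receive a sample of items with their true scores and return a scoring function. The usual measure of performance is the Kendall error, the probability of misordering two independent items. Random guessing has error $1/2$, so the obvious requirement is error slightly below $1/2$ on every distribution of items.

This requirement turns out to be too weak. There is a class of rankings on which a very simple learner always achieves error below $40\%$, although no algorithm can learn the class accurately. On the other hand, every learner that always achieves $39\%$ can be boosted. The exact threshold is $\pi/8\approx0.3927$, which corresponds to a Kendall correlation of $1-\pi/4$.

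We derive this from a general characterization. There are just two obstructions to boosting a ranker. In both, the true ranking is split into a lower and an upper part, and the two parts are interleaved. The lower part either keeps its order (a *riffle*) or is reversed (a *fold*). A *blind* ranker sees the interleaved order, but not the part that each item came from. We prove that a requirement is boostable exactly when it excludes all blind rankers on some riffle and on some fold. Consequently, any positive Spearman correlation can be boosted, and the threshold for the footrule distance is $1/4$. It also follows that no single boostable condition is the weakest.

One polynomial-time algorithm serves all boostable conditions. Given Kendall error $\pi/8-\gamma$, it reaches error $\varepsilon$ in $O\big(\gamma^{-3/2}\varepsilon^{-1}\log\frac1{\gamma\varepsilon}\big)$ rounds, and every reweighting strategy needs $\Omega(\gamma^{-3/2}\varepsilon^{-1})$. Compared with the $\Theta(\gamma^{-2}\log\frac1\varepsilon)$ rounds of binary boosting, this is better in the edge and exponentially worse in the accuracy.

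**Previous work.** Our characterization is modelled on the edge-over-random conditions of Mukherjee and Schapire (2013), which are individually sufficient and jointly necessary. Later work found boostability thresholds for multiclass accuracy (Brukhim et al., 2023) and for cost-sensitive losses (Bressan et al., 2025), and characterized the boostable sets of binary error rates (Bressan et al., 2026). Qian and Ge (2026) treat vector-valued outputs. All of these concern losses that average over single examples.

RankBoost (Freund et al., 2003) assumes a weak learner that accepts arbitrary weights on *pairs*. With such a learner, one can boost a binary classifier of pairs and then sort (Ailon and Mohri, 2008). Weights on items produce only product distributions on pairs, and the threshold comes from this restriction. Sampling by items is the standard statistical model of ranking (Clémençon et al., 2008) and of high-arity learning (Coregliano and Malliaris, 2024). We know of no earlier characterization of boostability in it.

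We borrow the all-pairs reduction (Hastie and Tibshirani, 1998), the confidence-rated update of Schapire and Singer (1999), the sparsity of graphs without large nestings (Heath and Rosenberg, 1992), and a count of cyclic triples that goes back to Daniels (1950). Cyclic shifts of permutations are also studied in combinatorics (see Adin et al., 2025). We recall from that literature a permutation whose shifts all have about $(1/2-\pi/16)n^2$ inversions. It appears to be the mirror image of our extremal example, so we do not claim that example as new.

## 2. Framework

Items lie in a standard Borel space $X$, and all functions are measurable. The true order is given by a *target* $f:X\to\mathbb R$. We consider distributions $D$ that are *tie-free*, meaning that $f(x)$ has no atoms when $x\sim D$. Section 6.3 treats discrete domains. A learner receives independent examples $(x,f(x))$ and returns a *ranker*, a possibly randomized function $h:X\to\mathbb R$. Ties in $h$ are broken by independent uniform random numbers.

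For $x\sim D$, let $u$ be the quantile of $f(x)$, and let $v$ be the quantile of $h(x)$ after tie-breaking. Both are uniform on $[0,1]$. Their joint distribution function
$$Q(s,t)=\Pr[u\le s,\ v\le t]$$
is the *copula* of $h$, the analogue for ranking of a confusion matrix. Distances between copulas are measured in the supremum norm. Copulas are nondecreasing and 1-Lipschitz in each argument, and they form a compact space.

A *weak-learning condition* is a nonempty closed set $\mathcal W$ of copulas. A learner *satisfies* $\mathcal W$ on a class $\mathcal F$ of targets if the following holds for all $\eta,\delta>0$, with a sample size depending only on $\eta$ and $\delta$. For every $f\in\mathcal F$ and every tie-free $D$, with probability at least $1-\delta$, the returned ranker has a copula within $\eta$ of $\mathcal W$.

A learner is *strong* if it achieves arbitrarily small Kendall error in the same sense. A condition $\mathcal W$ is *boostable* if every class that has a learner satisfying $\mathcal W$ also has a strong learner. This definition places no restriction on how boosting is done.

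To count rounds, we use a game between Booster and Weak-Learner. In round $t$:

- Booster reweights $D$, with a weight that depends on $f(x),h_1(x),\dots,h_{t-1}(x)$.
- Weak-Learner returns a ranker $h_t$ that meets the condition on the reweighted distribution.

After $T$ rounds, Booster outputs a ranker that is any function of $h_1(x),\dots,h_T(x)$. The weights and the output may use independent coins. Each randomized ranker is evaluated once per item, and its coins are thereafter regarded as part of the item.

## 3. Familiar conditions

The standard performance measures are Lipschitz functions of the copula (see Nelsen, 2006, for the identities below). A bound on any of them is therefore a condition in our sense.

**Kendall error.** For an independent copy $(u',v')$ of $(u,v)$,
$$\operatorname{err}(Q)=\Pr[(u-u')(v-v')<0]=1-2\int Q\,dQ .$$
Since $\int Q\,dQ'=\int Q'\,dQ$ for any two copulas, this function is 4-Lipschitz.

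**Spearman correlation and its relatives.** Let $\varphi$ be bounded and nondecreasing on $[0,1]$, with mean zero, and nonzero almost everywhere. Let $\psi$ be bounded and monotone. The associated *product score* is
$$\mathbb E[\varphi(u)\psi(v)]=\iint\big(Q(s,t)-st\big)\,d\varphi(s)\,d\psi(t).$$
Random guessing scores zero. Examples are Spearman's correlation $12\,\mathbb E[(u-\frac12)(v-\frac12)]$ and the excess over chance of the precision in a top fraction of the list.

**Footrule.** This is $\mathbb E|u-v|=1-2\int_0^1Q(t,t)\,dt$. It equals $1/3$ for random guessing.

## 4. Necessary and sufficient weak-learning conditions

### 4.1 Edge-over-blind conditions

A *baseline* $B$ is a distribution of items $(a,b)\in\{0,1\}\times(0,1)$ in which $b$ has no atoms, together with one of two targets, called its *shape*:
$$\text{riffle: } f=a+b,\qquad\qquad \text{fold: } f=(2a-1)\,b .$$
In both shapes, the items with $a=0$ lie below those with $a=1$. Replacing $b$ by its quantile, we may take $b$ to be uniform whenever convenient.

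A ranker is *blind* if it depends only on $b$ and its own coins. Let $\mathcal Q(B)$ be the closure of the set of copulas of blind rankers on $B$. Given a riffle baseline $B_1$, a fold baseline $B_2$ and $\gamma\in(0,1]$, the corresponding *edge-over-blind condition* consists of all copulas at distance at least $\gamma$ from $\mathcal Q(B_1)\cup\mathcal Q(B_2)$.

We first show what such a condition gives to Booster. An *$n$-family* consists of tie-free distributions $L_1,U_1,\dots,L_n,U_n$ whose target scores lie in disjoint intervals, arranged in one of the following orders:
$$\text{riffle: } L_1<\dots<L_n<U_1<\dots<U_n,\qquad \text{fold: } L_n<\dots<L_1<U_1<\dots<U_n .$$
For a ranker $h$, let $H_j$ be the Hellinger distance between the laws of $h(x)$ under $L_j$ and under $U_j$. We use the normalization $H^2(p,q)=1-\int\sqrt{pq}$, so that total variation distance is at most $\sqrt2H$.

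We say that $\mathcal W$ *separates* $n$-families of a given shape with *strength* $\kappa\in(0,1]$ if there are probability weights $w_{aj}$ with the following property. For every such family, every ranker whose copula on the mixture $\sum_j(w_{0j}L_j+w_{1j}U_j)$ is within $\kappa$ of $\mathcal W$ has
$$\sum_{j=1}^nH_j^2\ge\kappa .$$
The ranker must then make progress on at least one of $n$ binary problems, although Booster cannot choose which.

**Lemma 1.** *If $\mathcal W$ is at distance at least $\gamma$ from $\mathcal Q(B)$, then it separates $\lceil3/\gamma\rceil$-families of the shape of $B$ with strength $\gamma^2/18$.*

*Proof.* Let $n=\lceil3/\gamma\rceil$. Split the range of $b$ into $n$ consecutive intervals of equal probability. Let $j$ be the index of the interval containing $b$, and let $w$ be the law of $(a,j)$.

Suppose that $h$ has $\sum_jH_j^2<\gamma^2/18$. Then its laws under $L_j$ and $U_j$ are within $\gamma/3$ in total variation. Define a blind ranker on $B$ as follows. Given $j$, it draws $x$ from the normalization of $w_{0j}L_j+w_{1j}U_j$ and outputs $h(x)$.

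Compare this ranker on $B$ with $h$ on the mixture. The scores have the same overall law, so the same map converts them to $v$. In both experiments, $(a,j)$ has law $w$ and confines $u$ to the same interval, of length $w_{aj}\le1/n$. Given $(a,j)$, the two laws of $v$ are within $\gamma/3$. Hence the two copulas differ by at most $\gamma/3$ when $s$ is an endpoint of one of these intervals, and by at most $\gamma/3+1/n\le2\gamma/3$ everywhere. The copula of $h$ is therefore at distance at least $\gamma/3>\gamma^2/18$ from $\mathcal W$. ∎

The next two theorems form the characterization.

**Theorem 2 (Sufficiency).** *Every condition contained in an edge-over-blind condition is boostable. Error $\varepsilon$ is reached in a number of rounds polynomial in $1/\gamma$ and $1/\varepsilon$.*

*Proof.* By Lemma 1, the condition separates families of both shapes. Theorem 7 in the next section gives a booster for any such condition. ∎

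**Theorem 3 (Necessity).** *Every boostable condition is contained in an edge-over-blind condition.*

*Proof.* Suppose that $\mathcal W$ is contained in none. Disjoint compact sets are at positive distance, so there is a shape for which *every* baseline $B$ has $\mathcal Q(B)\cap\mathcal W\ne\emptyset$. Let $X=(0,1)$. For each finite union of intervals $S$, let $f_S(x)$ be the score of $(a,b)=(\mathbb 1[x\in S],x)$ in this shape. Let $\mathcal F$ be the class of these targets.

*The class has no strong learner.* Fix a sample size, and let $D$ be uniform. Divide $X$ into $K$ equal cells, and put each cell in $S$ by a fair coin flip. With probability tending to one as $K\to\infty$, two test items fall in distinct cells that contain no training example. Their bits are then $(0,1)$ or $(1,0)$ with probability $1/4$ each, and these two cases have opposite true orders. So the expected error is at least $1/4-o(1)$.

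*Some learner satisfies $\mathcal W$ on the class.* Each example reveals its bit $a$. Fix a large $n$. With high probability, and with sample sizes independent of $D$ and $S$, the learner can do two things. It can divide $X$ into $n$ intervals of mass at most $2/n$, indexed by $j$. It can then find empirical frequencies $\hat w$ within $\ell_1$ distance $1/n$ of the law of $(a,j)$.

Let $\hat B$ be the baseline that draws $(a,j)\sim\hat w$, and then draws $b$ uniformly from $(\frac{j-1}n,\frac jn)$. For each of the finitely many possible $\hat w$, fix a blind ranker $\hat h$ whose copula on $\hat B$ is within $1/n$ of $\mathcal W$. The learner returns the ranker $h$ that, on the $j$-th interval of $X$, applies $\hat h$ to a fresh uniform point of $(\frac{j-1}n,\frac jn)$.

Given $(a,j)$, the rankers $h$ and $\hat h$ have the same law of scores. We can therefore couple the two experiments so that $a$, $j$, the score and the tie-breaker agree with probability at least $1-1/n$. When they agree, the values of $v$ differ by at most $1/n$, and the values of $u$ by at most $4/n$. So the copula of $h$ is within $O(1/n)$ of $\mathcal W$. ∎

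### 4.2 Thresholds, and the absence of a minimal condition

To decide whether a guarantee is boostable, we now only need to know how well blind rankers can do.

**Corollary 4 (Product scores).** *For every product score and every attainable $\gamma>0$, the condition $\mathbb E[\varphi(u)\psi(v)]\ge\gamma$ is boostable. In particular, any fixed positive Spearman correlation is boostable.*

*Proof.* Let $\varphi$ change sign at $t$, and put $\Gamma(u)=\int_t^u\varphi$. Since $\varphi$ has mean zero, we can rescale it so that $\Gamma(0)=\Gamma(1)=1$. Draw $u$ uniformly and set $a=\mathbb 1[u>t]$. For the fold, let $b=\Gamma(u)$. For the riffle, let $b=\Gamma(u)$ if $a=1$, and $b=1-\Gamma(u)$ if $a=0$.

In both cases the target increases strictly with $u$, so $u$ is its quantile. Also $\mathbb E[\varphi(u)\mathbb 1[b\le y]]=-y+y=0$ for every $y\in[0,1]$, so $\mathbb E[\varphi(u)\mid b]=0$. Every blind ranker thus has score zero on both baselines, and Theorem 2 applies. ∎

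**Corollary 5 (Footrule).** *The condition $\mathbb E|u-v|\le\alpha$ is boostable if and only if $\alpha<1/4$.*

*Proof.* Let $b$ be uniform, and let $a$ be an independent fair bit. Given $b$, the quantile $u$ takes two equally likely values. They are at distance $1/2$ in the riffle and at distance $b$ in the fold. In both cases every blind ranker has $\mathbb E|u-v|\ge1/4$, so Theorem 2 applies when $\alpha<1/4$.

Conversely, in any fold baseline with $b$ uniform, the two possible values of $u$ are at distance $b$. Let $p(b)=\Pr[a=1\mid b]$. The blind ranker that redraws $a$ from this conditional law and outputs the resulting target score has $\mathbb E|u-v|=\mathbb E[2p(b)(1-p(b))\,b]\le1/4$. Now apply Theorem 3. ∎

In the multiclass theory, the union of the edge-over-random conditions is itself sufficient, and is the minimal condition. That step has no counterpart here.

**Corollary 6.** *No boostable condition contains all the others.*

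*Proof.* For $s,t\in(0,1)$, both of $\pm(Q(s,t)-st)$ are product scores, with step functions $\varphi$ and $\psi$. By Corollary 4, every copula except that of random guessing belongs to some boostable condition. A closed set containing all of these contains every copula, and is not boostable by Theorem 3. ∎

## 5. The algorithm

Assume that $\mathcal W$ separates riffle $n_1$-families and fold $n_2$-families, both with strength $\kappa$. The algorithm divides the true ranking into bins, and runs binary boosting on pairs of bins. It can make progress as long as the unfinished pairs contain a family of either shape. When they contain neither, the Erdős–Szekeres theorem will show that they can be ignored.

**Parameters.** Let $N$ be the least power of two with $N\ge84n_1n_2/\varepsilon$. Set
$$P=8n_2N,\qquad \beta=\frac1{PN},\qquad M=\Big\lceil\frac4\kappa\Big\rceil,\qquad T=1+\Big\lceil2P+\frac{2P}\kappa\ln\frac4\beta\Big\rceil ,$$
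and define $\xi$ by $6M\sqrt\xi=\beta\kappa/(4n_1n_2T)$. An *estimate* of a quantity $W\ge0$ is a positive number $\hat W\in[W,W+\xi]$.

**Bins and duels.** Using a sample, divide the axis of target scores into $N$ intervals, called *leaves*, each of mass between $1/(2N)$ and $2/N$. Place them in order at the bottom of a complete binary tree. The $2^d$ nodes at level $d$ are called *bins*.

A *duel* is a pair of bins $I<J$ at the same level. It carries a function $F$ on items, initially zero, and has the potential
$$Z=\mathbb E_{D|I}\big[e^{F}\big]+\mathbb E_{D|J}\big[e^{-F}\big].$$
Its two distributions are $L\propto e^F\,D|_I$ and $U\propto e^{-F}\,D|_J$. A duel is *open* until the algorithm declares it *settled*.

**Training.** Process the levels $d=1,\dots,\log_2N$ in order. At level $d$, create a duel for every pair of siblings. For each duel $(I,J)$ left open at level $d-1$, also create the four duels between a child of $I$ and a child of $J$. Then, while the open duels of level $d$ include a riffle $n_1$-family or a fold $n_2$-family, play the following round.

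1. Run the weak learner, with $\eta=\kappa/2$, on the prescribed mixture of the family.
2. Break ties in its ranker, and round it by sample quantiles to $M$ values, each of mixture mass at most $\kappa/2$. Call the result $h$.
3. For each duel of the family and each value $z$, estimate
$$W_0(z)=\mathbb E_{D|I}\big[e^F\mathbb 1[h=z]\big],\qquad W_1(z)=\mathbb E_{D|J}\big[e^{-F}\mathbb 1[h=z]\big].$$
Add $\frac12\ln\big(\hat W_1(h(x))/\hat W_0(h(x))\big)$ to $F(x)$, and clip the result to $[\ln\xi,-\ln\xi]$.
4. Estimate the new potentials, and settle every duel with $\hat Z\le\beta$.

**Prediction.** On an item $x$, a settled duel $(I,J)$ is lost by $I$ if $F(x)>0$, and by $J$ otherwise. A leaf is *undefeated* if neither it nor any of its ancestors loses a settled duel.

For each $c\in\{1,\dots,N-1\}$, consider the open duels between leaves $i\le c<j$. Choose a maximal collection of them in which no two share a leaf, and let $K_c$ be the set of leaves used. Set $G_c(x)=1$ if some undefeated leaf $j>c$ lies outside $K_c$, and set $G_c(x)=0$ otherwise. The output ranker is $G=1+\sum_cG_c$.

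**Theorem 7.** *With probability at least $1-\delta$, the algorithm outputs a ranker of Kendall error at most $\varepsilon$, after at most*
$$T=O\Big(\frac{n_1n_2^2}{\kappa\varepsilon}\log\frac{2n_1n_2}{\varepsilon}\Big)$$
*rounds. Its sample size and running time are polynomial in $T$, in $\log(1/\delta)$, and in the costs of running the weak learner and evaluating its rankers.*

*Proof.* The proof has three steps.

*Step (i): sampling.* Since $e^{\pm F}\in[\xi,1/\xi]$, each distribution used can be sampled by rejection from $D$, with acceptance probability at least $\xi^2/(2N)$. Each is tie-free. By Hoeffding's inequality, polynomially many fresh examples make all quantiles and estimates of the first $T$ rounds valid with probability $1-\delta/2$. Give each call to the weak learner failure probability $\delta/(2T)$, and assume from now on that nothing fails. A family is a monotone chain among the duels that straddle some boundary between bins, so one can be found by dynamic programming.

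*Step (ii): the number of rounds.* Number the bins of a level in order. Duels $(i,j)$ with the same sum $i+j$ form a fold family. So at most $(n_2-1)2^{d+1}$ duels are left open at level $d$. It follows that at most $4n_22^d$ duels are created at level $d$, and at most $P$ in all.

Rounding leaves $Q(s,t)$ unchanged when $t$ is the boundary between two rounded values. It therefore moves the copula by at most $\kappa/2$, and so $\sum_jH_j^2\ge\kappa$ in every round.

Consider the $j$-th duel of the family, and suppose that $Z\le3$. Before clipping, its new potential is at most
$$2\sum_z\sqrt{\hat W_0(z)\hat W_1(z)}\le2\sum_z\sqrt{W_0(z)W_1(z)}+4M\sqrt\xi\le Z(1-H_j^2)+4M\sqrt\xi .$$
Clipping adds at most $2\xi$, so the new potential satisfies
$$Z'\le Z(1-H_j^2)+\frac{\beta\kappa}{4n_1n_2T}.$$
Potentials start at 2, so $Z\le3$ does hold throughout the first $T$ rounds. An open duel has $Z\ge\beta/2$, and hence $Z'\le Z\exp\big(-H_j^2+\kappa/(2n_1n_2)\big)$.

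Let $\Phi\ge0$ be the sum of $\ln\max(2Z/\beta,1)$ over all duels created so far. Creating a duel adds $\ln(4/\beta)$ to $\Phi$. A round that settles no duel lowers $\Phi$ by at least $\kappa/2$. There are at most $P$ other rounds, and each raises $\Phi$ by at most $\kappa/2$. The number of rounds is thus at most $2P+(2P/\kappa)\ln(4/\beta)<T$.

*Step (iii): the error.* Let $i(x)$ be the leaf containing $f(x)$. Call $x$ *good* if $i(x)$ is undefeated. A settled duel has $\Pr_{D|I}[F>0]+\Pr_{D|J}[F\le0]\le\beta$. So $x$ is good except with probability $P\beta=1/N$.

Any two undefeated leaves form an open duel. To see this, follow their ancestors down from the level at which these are siblings. That pair is a duel. It cannot be settled, since one of its bins would lose. So the next pair is a duel as well, and the argument repeats.

The Erdős–Szekeres theorem says that a sequence of more than $(n_1-1)(n_2-1)$ distinct numbers has an increasing subsequence of length $n_1$ or a decreasing one of length $n_2$. Sort the duels that define $K_c$ by their lower leaves, and apply the theorem to their upper leaves. An increasing subsequence would be a riffle family, and a decreasing one a fold family. Neither remains, so $|K_c|\le2n_1n_2$. By maximality, $K_c$ meets every open duel with $i\le c<j$.

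Now let $x$ be good, with $i(x)\notin K_c$. If $i(x)>c$, then $G_c(x)=1$. If $i(x)\le c$, then every undefeated leaf $j>c$ forms an open duel with $i(x)$, and so lies in $K_c$. In that case $G_c(x)=0$. Writing $\Delta(x)=|G(x)-i(x)|$ and summing over $c$, we get
$$\mathbb E\,\Delta\le N\Big(\frac1N+2n_1n_2\cdot\frac2N\Big)\le5n_1n_2 .$$
If $G$ misorders or ties $x$ and $x'$, then $|i(x)-i(x')|\le2\max(\Delta(x),\Delta(x'))$. This has probability at most $2\,\mathbb E[4\Delta+1]\cdot2/N\le84n_1n_2/N\le\varepsilon$. ∎

## 6. Solving for the Kendall error

We now prove the main result.

**Theorem 8.** *The condition $\operatorname{err}\le\alpha$ is boostable if and only if $\alpha<\pi/8$. For $\alpha=\pi/8-\gamma$, the algorithm of Section 5 reaches error $\varepsilon$ in $O\big(\gamma^{-3/2}\varepsilon^{-1}\log\frac1{\gamma\varepsilon}\big)$ rounds.*

### 6.1 Error π/8 is too weak

Fix a riffle baseline with $b$ uniform, and let $\mu=\Pr[a=1]$. The *cut at $\theta$* is the blind ranker $(b-\theta)\bmod1$. Let $e(\theta)$ be its Kendall error.

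**Lemma 9.** *There is a distribution of $\theta\in[0,1)$, dominating one half of the uniform measure, for which*
$$\mathbb E\,e(\theta)\le\frac\pi8-\Big(2-\frac\pi2\Big)\Big(\mu-\frac12\Big)^2 .$$

*Proof.* Put $y_1(\theta)=\Pr[a=1,\,b\le\theta]$ and $y_0(\theta)=\Pr[a=0,\,b>\theta]$, and let $y=y_0+y_1$. Note that $y_0-y_1=1-\mu-\theta$.

The cut at zero errs on a pair with $b<b'$ exactly when $a=1$ and $a'=0$. Hence
$$e(0)=2\int_0^1y_1(1-y_1')\,d\theta=2\int_0^1y_1-\mu^2=\int_0^1y-\frac12+\mu(1-\mu).$$
Cutting at $\theta$ reverses the pairs that straddle $\theta$. These have mass $2\theta(1-\theta)$, of which $2y_0y_1$ was misordered before. Since $4y_0y_1=y^2-(1-\mu-\theta)^2$, we obtain
$$e(\theta)-e(0)=2\theta(1-\theta)-4y_0y_1=g(\theta)^2-y(\theta)^2 ,$$
where $g(\theta)=\sqrt{r^2-(\theta-\mu)^2}$ and $r^2=\mu^2+(1-\mu)^2$.

The graph of $g$ is a circular arc with center $(\mu,0)$, running from $(0,1-\mu)$ to $(1,\mu)$. The radii to its two ends are perpendicular. Therefore
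$$\int_0^1\frac{d\theta}{g}=\frac\pi2,\qquad\int_0^1g=\frac{\pi r^2}4+\mu(1-\mu).$$
Give $\theta$ the density $1/(2g)\ge1/2$, and put the remaining mass $1-\pi/4$ at zero. Then
$$\mathbb E\,e(\theta)=\mu(1-\mu)-\frac12+\int_0^1\Big(g-\frac{(y-g)^2}{2g}\Big)\le2\mu(1-\mu)-\frac12+\frac{\pi r^2}4 .$$
Substituting $r^2=1-2\mu(1-\mu)$ gives the claim. ∎

Thus every riffle baseline has a blind ranker with error at most $\pi/8$. By Theorem 3, the condition $\operatorname{err}\le\alpha$ is not boostable when $\alpha\ge\pi/8$. The counterexample is concrete. The targets $x+\mathbb 1[x\in S]$ on $(0,1)$ have no strong learner. Yet one gets within any $\eta$ of error $\pi/8$ by trying the cuts at the points of one sample and keeping the best on another.

### 6.2 Any smaller error is enough

The bound in Lemma 9 is weakest when $\mu=1/2$ and $y$ follows the quarter circle. Booster imitates this baseline with an inscribed polygon. For $n\ge2$, let
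$$\lambda=\sin\frac\pi{4n},\qquad s_j=\sin\frac{(2j-1)\pi}{4n},\qquad c_j=\cos\frac{(2j-1)\pi}{4n},$$
and use the weights $w_{0j}=\lambda s_j$ and $w_{1j}=\lambda c_j$. They sum to one, because $s_j=c_{n+1-j}$ and, by telescoping,
$$\sum_{i\le j}\lambda c_i=\frac12\sin\frac{j\pi}{2n}.\tag{1}$$

The next bound is linear in $H_j^2$ rather than in $H_j$. This is the reason that fewer than $\gamma^{-2}$ rounds suffice.

**Lemma 10.** *On the mixture of any riffle $n$-family with these weights, every ranker has*
$$\operatorname{err}\ge\frac\pi8-\frac2{n^2}-102\sum_jH_j^2 .$$

*Proof.* In this proof, $L_j$ and $U_j$ denote the laws of $v$ on the components. They have no atoms, and passing from $h(x)$ to $v$ does not increase $H_j$. Define the antisymmetric bilinear form
$$\omega(p,p')=\iint\operatorname{sgn}(z'-z)\,dp(z)\,dp'(z').$$
Pairs drawn from a single component have total mass $n\lambda^2$. Counting all of them as correct gives $1-2\operatorname{err}\le\lambda^2(n+2\Sigma)$, where
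$$\Sigma=\sum_{i<j}\big[s_is_j\,\omega(L_i,L_j)+c_ic_j\,\omega(U_i,U_j)\big]+\sum_{i,j}s_ic_j\,\omega(L_i,U_j).$$

*Step (i): expansion around a blind ranker.* Write $L_j=p_j-d_j$ and $U_j=p_j+d_j$. Let $\chi_j$ be the $L^2(p_j)$ norm of the density of $d_j$ with respect to $p_j$. This density has mean zero, and $\int|d_j|\le\chi_j$. Also
$$\chi_j^2=\frac12\int\frac{(U_j-L_j)^2}{U_j+L_j}\le\int\big(\sqrt{U_j}-\sqrt{L_j}\big)^2\le2H_j^2 .$$
Put $\chi^2=\sum_j\chi_j^2$. Draw independent $V_j\sim p_j$, and define
$$q_j(z)=\Pr[V_j<z]\Pr[V_j>z],\qquad R=\sum_{i\ne j}\mathbb E\,q_j(V_i).$$

Now expand $\Sigma$ bilinearly. The terms that contain no $d_j$ sum to $\mathbb E\,A_k(V)$, where
$$A_k(V)=\sum_{i<j}k\Big(\frac{j-i}n\Big)\operatorname{sgn}(V_j-V_i),\qquad k(t)=\cos\frac{\pi t}2-\sin\frac{\pi t}2 .$$
The terms $\omega(d_i,d_j)$ contribute at most $2(\sum_j\chi_j)^2\le2n\chi^2$. The terms $\omega(p_j,d_j)$ contribute at most $\sum_j2s_jc_j\chi_j\le\sqrt n\,\chi$.

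For $i\ne j$, the term $\omega(p_i,d_j)$ has a coefficient of magnitude at most 4. Conditionally on $V_i$, it is the covariance of the density of $d_j$ with $\operatorname{sgn}(V_j-V_i)$, and this sign has variance $4q_j(V_i)$. Hence $|\omega(p_i,d_j)|\le2\chi_j\sqrt{\mathbb E\,q_j(V_i)}$. Summing by Cauchy–Schwarz, we obtain
$$\Sigma\le\mathbb E\,A_k(V)+8\chi\sqrt{nR}+\sqrt n\,\chi+2n\chi^2.\tag{2}$$

*Step (ii): the main term.* Let $\ell$ be any nonincreasing function with $\ell(1-t)=-\ell(t)$, and define $A_\ell$ in the same way as $A_k$. Then
$$A_\ell(V)=\sum_i\ \sum_{j:\,V_j>V_i}\ell\Big(\frac{(j-i)\bmod n}n\Big).$$
The index with exactly $r$ larger values contributes at most $\ell(1/n)+\dots+\ell(r/n)$. Equality holds for every $r$ when $V_1<\dots<V_n$. So the increasing order maximizes $A_\ell$.

For $\ell_0(t)=1-2t$ we can say more. With $\sigma_{ij}=\operatorname{sgn}(V_j-V_i)$, comparing coefficients gives
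$$nA_{\ell_0}(V)=\sum_{i<j<l}(\sigma_{ij}+\sigma_{jl}-\sigma_{il}).$$
A summand equals $1$ if $(V_i,V_j,V_l)$ is a cyclic shift of an increasing triple. Otherwise it equals $-1$, and we call the triple *reversed*.

Let $m$ be the expected number of reversed triples, and let $A^*$ be the value of $A_k$ on the increasing order. Since $k'\le-\pi/2$, the function $k-\ell_0/2$ is a valid choice of $\ell$. Therefore
$$\mathbb E\,A_k(V)\le A^*-m/n.\tag{3}$$

*Step (iii): reversed triples control $R$.* Condition on $V_i=z$, and take two other indices $j$ and $l$. The events $V_j<z<V_l$ and $V_l<z<V_j$ give the triple opposite cyclic orientations. Each has probability at least $q_j(z)q_l(z)$, so the triple is reversed with at least that probability.

Any numbers $q_j\in[0,1]$ satisfy $\sum_{j<l}q_jq_l\ge\sum_jq_j-1$. Indeed, both sides are multilinear, and the inequality holds at the vertices of the cube. Summing over $i$ counts each triple three times, so
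$$3m\ge R-n.\tag{4}$$

*Step (iv): conclusion.* We have $8\chi\sqrt{nR}\le R/(3n)+48n^2\chi^2$ and $\sqrt n\,\chi\le\frac14+n\chi^2$. So (2), (3) and (4) give
$$\Sigma\le A^*+1+51n^2\chi^2 .$$
To evaluate $A^*$, expand $1=\lambda^2\big(\sum_j(s_j+c_j)\big)^2$ and use (1):
$$1-\lambda^2(n+2A^*)=4\sum_j\lambda s_j\Big(\sum_{i<j}\lambda c_i+\frac{\lambda c_j}2\Big)=\sin\frac\pi{2n}\sum_js_j^2=\frac n2\sin\frac\pi{2n}\ge\frac\pi4-\frac1{n^2}.$$
Since $\lambda\le1/n$, it follows that $1-2\operatorname{err}\le1-\pi/4+3/n^2+102\chi^2$. The lemma follows from $\chi^2\le2\sum_jH_j^2$. ∎

*Proof of Theorem 8.* It remains to treat $\alpha=\pi/8-\gamma$. Let $\kappa=\gamma/10^4$. A ranker within $\kappa$ of the condition has error at most $\pi/8-\gamma+4\kappa$. By Lemma 10, the condition separates riffle $n_1$-families with strength $\kappa$, for $n_1=\lceil2/\sqrt\gamma\rceil$.

For folds, take $n_2=3$ and equal weights. Suppose first that the scores have the same law under $L_j$ and $U_j$, for each $j$. When two items have different indices, their true order is decided by the bit of the one with the larger index. They are therefore misordered with probability $1/2$. So are two items with the same index and different bits. The error is at least $\frac23\cdot\frac12+\frac16\cdot\frac12=\frac5{12}$.

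If we only know that $\sum_jH_j^2<\kappa$, then replacing the law under $U_j$ by the law under $L_j$ changes this count by at most $2\sqrt{2\kappa}<0.02$. The error then still exceeds $\pi/8$. So the condition separates fold 3-families with strength $\kappa$, and Theorem 7 gives the stated number of rounds. ∎

### 6.3 Optimality and discrete domains

The following theorem, whose proof is in the appendix, shows that both exponents in Theorem 8 are correct.

**Theorem 11.** *There is a constant $c>0$ such that the following holds for all $\gamma,\varepsilon\in(0,c)$. In the game of Section 2, there are a target, a distribution and a Weak-Learner whose error is always at most $\pi/8-\gamma$, against which every Booster needs at least $c\,\gamma^{-3/2}/\varepsilon$ rounds to reach error $\varepsilon$.*

**Discrete domains.** The threshold does not come from excluding atoms. Let $X$ be countable, let the targets and the weak rankers be linear orders, and allow all distributions. A pair consisting of the same item twice is not counted as an error.

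For the positive direction, attach an independent uniform number to each item, and extend every order lexicographically. This preserves errors and makes the distribution tie-free. The algorithm uses scores only through comparisons, so it applies unchanged.

For the negative direction, use the targets $x+\mathbb 1[x\in S]$ on the rationals in $(0,1)$, and apply Lemma 9 after the same extension. If the resulting cut splits an atom, then one of the cuts at the two ends of that atom does at least as well.

## 7. Conclusion

We have characterized the guarantees under which a ranking algorithm can be boosted: it must beat the blind rankers on one riffle and on one fold. For Spearman's correlation, any advantage over chance is enough. For Kendall error, the threshold is $\pi/8$, and the number of rounds needed below it is $\gamma^{-3/2}/\varepsilon$ up to a logarithmic factor.

We do not know whether that logarithm is necessary. Errors between $\pi/8$ and $1/2$ cannot always be driven to zero, but they can perhaps be reduced, and the levels at which they stop are unknown. Finally, our targets are noise-free, and the corresponding theory for noisy comparisons remains open.

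## Appendix: Optimality of the number of rounds

We prove Theorem 11. Let $\gamma\le1/576$, and set $w=\sqrt\gamma$ and $s=12\sqrt\gamma\le1/2$. Weak-Learner will improve on a cut by leaking a faint hint about a few items.

Fix a riffle baseline with $b$ uniform. The *window* at $\theta$ is $E_\theta=\{b:(b-\theta)\bmod1<w\}$. Each item in the window receives a *hint*, a fresh random bit that equals $a$ with probability $(1+s)/2$. The *hinted cut* at $\theta$ is the cut at $\theta$, with the hint added to the score of each item in the window. Let $\tilde e(\theta)$ be its error.

**Lemma 12.** *Let $\nu$ be any probability measure on $[0,1]$. Error at most $\pi/8-\gamma$ is achieved either by a cut, or by a hinted cut with $\nu(E_\theta)\le7w$.*

*Proof.* Compare the hinted cut with the cuts at $\theta$ and at $\theta+w$, taken modulo 1. All three agree on pairs outside the window. The first cut puts the window at the bottom, and the second puts it at the top. The hinted cut puts an item of the window at the top with probability $(1+s(2a-1))/2$.

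So if one item is inside the window and a second is outside, the hinted cut errs with probability $\frac12-\frac s2(2a-1)\operatorname{sgn}(u-u')$, while exactly one of the two cuts errs. Pairs inside the window have mass $w^2$, and $\mathbb E[\operatorname{sgn}(u-u')\mid u]=2u-1$. Hence
$$\Big|\tilde e(\theta)-\frac{e(\theta)+e(\theta+w)}2+s\,\mathbb E\big[\mathbb 1_{E_\theta}(b)\,(2a-1)(2u-1)\big]\Big|\le2w^2.\tag{5}$$
Since $a=\mathbb 1[u>1-\mu]$, we have $\mathbb E[(2a-1)(2u-1)]=2\mu(1-\mu)$. Averaging (5) over uniform $\theta$ gives
$$\int_0^1\tilde e\le\int_0^1e-2\mu(1-\mu)sw+2w^2 .$$

The random cut of Lemma 9 can be generated so that, with probability $1/2$, it draws $\theta$ uniformly. In that case, use the hinted cut instead. As $sw\le2-\pi/2$, the expected error becomes at most
$$\frac\pi8-\Big(2-\frac\pi2\Big)\Big(\mu-\frac12\Big)^2-\mu(1-\mu)sw+w^2\le\frac\pi8-\frac{sw}4+w^2=\frac\pi8-2\gamma .$$
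Let $\zeta=\nu(E_\theta)$ for a hinted cut, and $\zeta=0$ for a plain cut. Then $\mathbb E\,\zeta=w/2$, so some outcome satisfies
$$\operatorname{err}+2\gamma\zeta/w\le\pi/8-\gamma .$$
Suppose that no plain cut has error at most $\pi/8-\gamma$. Then this outcome is a hinted cut. By (5), its error is at least $\pi/8-\gamma-sw-2w^2=\pi/8-15\gamma$. Therefore $\zeta\le7w$. ∎

**The instance.** Let $K=\lfloor1/(64\varepsilon)\rfloor$. An item is a triple $(i,a,b)$ of independent uniform elements of $\{1,\dots,K\}$, $\{0,1\}$ and $(0,1)$. Its target score is $2i+a+b$. We call $i$ its *block*.

In each round, Weak-Learner finds the block of largest current weight $p$. The current law of $(a,b)$ in that block is a riffle baseline. Weak-Learner converts $b$ to its current quantile, and applies Lemma 12 with $\nu$ equal to the law of that quantile when $b$ is uniform. It orders the blocks correctly, uses the ranker from the lemma in the chosen block, and ties all items within each other block. With $\alpha=\pi/8-\gamma\ge1/4$, its error is at most $p^2\alpha+\frac12p(1-p)\le\alpha$.

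**Booster's error.** Condition on any randomness that Booster uses in training, so that the windows are fixed sets. On a test item drawn from $D$, the weak scores depend only on $i$, $b$ and the hints. Each round gives a hint to a set of pairs $(i,b)$ of mass at most $7w/K$.

Suppose that $T\le K/(112s^2w)$. By Markov's inequality, at least half of the items receive at most $1/(8s^2)$ hints. Call these items *quiet*. Being quiet depends only on $(i,b)$. By Cauchy–Schwarz, two independent items are both quiet and in the same block with probability at least $1/(4K)$. Independently of this, their bits differ with probability $1/2$.

For such a pair, the bit patterns $(0,1)$ and $(1,0)$ are equally likely, and they give opposite true orders. If the pair receives $r\le1/(4s^2)$ hints in all, then the laws of the hints under the two patterns have Hellinger affinity $(1-s^2)^{r/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-s^2)^r}\le1/2$. So any rule misorders the pair with probability at least $1/4$.

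The final error is thus at least $1/(32K)>\varepsilon$. Reaching error $\varepsilon$ requires
$$T>\frac K{112s^2w}=\Omega\big(\gamma^{-3/2}/\varepsilon\big).\qquad∎$$
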